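\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Two Nodes and Two Inputs:\\ A Short Proof of Initial Guessing Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained classifier can assign most of its inputs to a single class. Francazi, Lucchi and Baity-Jesi named this effect \emph{Initial Guessing Bias} (IGB) and traced it to one theorem: once the weights of a wide multi-layer perceptron are drawn, each output is Gaussian over the data, with a deterministic variance and a random Gaussian center. We give a self-contained proof of this theorem in about a page. It applies one elementary lemma twice, first to two nodes and then to two inputs, and it needs no central limit theorem. It covers every depth, general activation and pooling functions, and widths that diverge at arbitrary relative rates. The two other main-text theorems of that paper, on the emergence and the amplification of IGB, follow by short computations.
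\end{abstract}

\section{Introduction}

A neural network makes predictions before it is trained, and these need not be balanced across classes. \citet{flb} showed that the imbalance can come from the design of the model alone, with unstructured data and zero biases. Their explanation rests on their Theorem~4.1, which describes the outputs when the weights are fixed and the input is random.

Their derivation applies a central limit theorem at each layer, conditionally on the weights. This is a difficult order in which to average: for fixed weights the nodes of a layer are dependent, and they generally have different laws. If the inputs are fixed instead, the nodes are exchangeable, and they are exactly Gaussian given the previous layer. Two inputs suffice to pass from the second point of view to the first. Our contributions are:
\begin{itemize}
\item \textbf{A short proof of the main theorem.} The argument is Lemma~\ref{lem} and the three steps of App.~\ref{app:proof}.
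\begin{itemize}
\item[$\circ$] The same lemma controls the hidden layers, the law of the output and its variance.
\item[$\circ$] No central limit theorem, characteristic function or concentration inequality is used.
\item[$\circ$] Nodes are never assumed independent given the weights, so all widths may grow together.
\end{itemize}
\item \textbf{Short proofs of its consequences.}
\begin{itemize}
\item[$\circ$] We obtain the limit law of the class fractions for any number of classes, and the criterion for IGB with one hidden layer.
\item[$\circ$] We obtain the amplification of IGB by input offset, max pooling and depth, without the non-degeneracy hypothesis of the original depth theorem.
\end{itemize}
\end{itemize}

\section{Related work}

\subsection{Bias at initialization}

\citet{flb} prove their theorem for one hidden layer (their Theorem~D.1) and extend it layer by layer in their Apps.~C.2 and~G.3. They show that pairwise covariances vanish in the first layer and then treat the nodes as independent. This is justified if the input dimension diverges first. It is not sufficient in a joint limit: a first layer wider than the input has a singular covariance matrix.

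Earlier, \citet{luther} used two independent inputs and the recursion of \citet{poole} to compute the weight averages of the squared data mean and of the data variance in ReLU networks. They also showed that the former dominates at large depth. \citet{bassi} start from the mean-field regime and identify the two variances of the IGB framework with mean-field quantities for general architectures. The constants in our statement are the ones found in these works.

\subsection{Wide networks and random projections}

The individual moves in our proof have precedents. Establishing a conditional limit law through two independent copies is due to \citet{hoeffding}, and is standard for random projections \citep{df,dz}. The second-moment identity for an average over nodes is used by \citet[Lemma~2.4]{hanin}. \citet{long} compare Gaussian laws in total variation to treat irregular activations. Centering to remove a nonzero overlap is discussed by \citet[Sec.~1.3]{wee}, who refer to \citet[Theorem~1.7.11]{talagrand}. They regard undoing the centering as an obstacle, and prove a quantitative projection theorem by Stein's method instead.

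The closest rigorous alternative to our proof, which we have not seen written out, would have three parts. One would adapt Hanin's lemma to pooling and to random inputs of growing dimension. One would then apply Corollary~1.4 of \citet{wee}. Since that result concerns bounded Lipschitz test functions, one would finally prove convergence of the variance separately. Our simplification is to get all three from a single lemma that allows unbounded Borel test functions. Undoing the centering costs nothing here, because the uniform distance between distribution functions is invariant under translation. None of the results cited in this section is used in our proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting and main notation.}
The input is $\xi\sim\N(K,I_d)$, where $K$ is a deterministic offset with $|K|/\sqrt d\to\kappa<\infty$. The main theorem of \citet{flb} is the case $K=0$. Put $U^{(0)}=\xi$ and $n_0=d$. A multi-layer perceptron (MLP) with $L$ hidden layers and $N_C$ classes is given by
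\[
Z^{(l+1)}=W^{(l+1)}U^{(l)}\quad(0\le l\le L),\qquad
U^{(l)}_j=\phi\big(Z^{(l)}_j\big)\quad(1\le l\le L,\ 1\le j\le n_l),
\]
with output $O=Z^{(L+1)}\in\R^{N_C}$. Hidden layer $l$ is split into $n_l$ pooling windows $Z^{(l)}_j\in\R^k$, and $\phi:\R^k\to\R$ is the activation followed by pooling. The case $k=1$ means no pooling. The weights are Kaiming normal: they are independent, and the entries of $W^{(l+1)}$ are $\N(0,\sigma_w^2/n_l)$ with $\sigma_w>0$.

Call a function \emph{admissible} if it is Borel and its absolute value is bounded by a polynomial. We assume that $\phi$ is admissible and not almost everywhere constant.\footnote{If $\phi$ is almost everywhere constant, the hidden units are almost surely deterministic. The output is then an exactly Gaussian vector that does not depend on the input.} This includes linear, ReLU, shifted ReLU, $\tanh$ and step activations, with max or average pooling. Unless stated otherwise, limits are taken as $\min(n_0,\dots,n_L)\to\infty$, with $L,k,N_C,\sigma_w$ and $\phi$ fixed.

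\paragraph{Two kinds of averages.}
Let $\W$ be the set of all weights, independent of the data. We write $\E$ for the average over everything, and $\av{\cdot}=\E[\,\cdot\mid\W]$ and $\Var_\chi$ for the mean and variance over the data. The vector of centers is $\mu=\av{O}$, and $\Var_\W(\mu_c)$ is the variance of $\mu_c$ over initializations. The fraction of an infinite dataset assigned to class $c$ is
\[
G_c=\Prob\big(O_c>O_j\text{ for all }j\ne c\mid\W\big).
\]

\begin{definition}[IGB]
Let $N_C\ge2$. IGB is absent if $G_c\to1/N_C$ in probability for every $c$, and present otherwise.
\end{definition}

\section{Emergence of IGB: the output distribution}\label{sec:main}

Throughout, $a,b,b'$ denote independent standard Gaussian vectors of the required dimension. Start from $q_0=\sigma_w^2\kappa^2$ and $v_0=\sigma_w^2$. Given $(q_l,v_l)$, define vectors in $\R^k$ by
\[
z_l=\sqrt{q_l}\,a+\sqrt{v_l}\,b,\qquad z_l'=\sqrt{q_l}\,a+\sqrt{v_l}\,b',
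\]
and set
\begin{equation}\label{eq:rec}
q_{l+1}=\sigma_w^2\,\E[\phi(z_l)\phi(z_l')],\qquad
q_{l+1}+v_{l+1}=\sigma_w^2\,\E[\phi(z_l)^2].
\end{equation}
Conditioning on $a$ shows that
\begin{equation}\label{eq:pos}
q_{l+1}=\sigma_w^2\,\E\big[\E[\phi(z_l)\mid a]^2\big]\ge0,\qquad
v_{l+1}=\sigma_w^2\,\E\big[\Var(\phi(z_l)\mid a)\big]>0 .
\end{equation}
The last inequality holds by induction, since $z_l$ has a positive density given $a$ when $v_l>0$.

\begin{theorem}[Informal; Theorem 4.1 of \citealp{flb}]\label{thm:informal}
For typical weights of a wide MLP, the law of $O_c$ over the data is close to $\N(\mu_c,\Var_\chi(O_c))$. The variance converges to the constant $v_L$, and the center $\mu_c$ converges in distribution to $\N(0,q_L)$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. To prove it, we send two independent inputs through the same network. The key steps are:
\begin{enumerate}
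\item[(A)] \emph{Two nodes.} The squared norms and the inner product of the two signals are averages over nodes. They converge to constants because two nodes decorrelate.
\item[(B)] \emph{Centering.} The data mean of the last hidden layer produces the Gaussian center $\mu$. Once it is subtracted, the two signals are asymptotically orthogonal.
\item[(C)] \emph{Two inputs.} Orthogonal signals give independent outputs. Averages over the data therefore converge to constants because two inputs decorrelate.
\end{enumerate}

\section{Consequences: emergence and amplification}

The level of IGB is measured by the ratio $\Var_\W(\mu_c)/\Var_\chi(O_c)$. By Theorem~\ref{thm:main} it converges in probability to $\gamma_L=q_L/v_L$, and this number determines the law of the class fractions.

\begin{corollary}\label{cor}
Let $g_c(x)=\Prob(x_c+b_c>x_j+b_j\text{ for all }j\ne c)$ for $x\in\R^{N_C}$. Then $(G_c)_c$ converges in distribution to $(g_c(\sqrt{\gamma_L}\,a))_c$. IGB is absent if and only if $q_L=0$.
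\end{corollary}

For two classes, $G_0$ has the limit law of $\Phi(\sqrt{\gamma_L}\,a_0)$, where $\Phi$ is the standard normal distribution function. As $\gamma_L\to\infty$ this law tends to $\frac12\delta_0+\frac12\delta_1$, the regime called \emph{strong IGB}.

\subsection{Single hidden layer}

\begin{theorem}[Theorem 5.1 of \citealp{flb}]\label{thm:crit}
Let $L=1$ and $K=0$. Each $\av{U_j^{(1)}}$ converges in probability to $\E\phi(\sigma_wb)$, and IGB is absent if and only if this number is zero.
\end{theorem}

Both statements are proved in App.~\ref{app:emergence}.

\subsection{Conditions for strong IGB}

\begin{theorem}[Theorem 5.2 of \citealp{flb}]\label{thm:amp}
Let $L\ge1$ and $\phi(z)=\max(0,z_1,\dots,z_k)$, which is ReLU with max pooling. Then $\gamma_L\to\infty$ in each of the following limits, the other parameters being fixed:
\begin{enumerate}
\item[I.] the offset $\kappa$ tends to infinity;
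\item[II.] the kernel size $k$ tends to infinity;
\item[III.] the depth $L$ tends to infinity.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:amp}.

\section{Discussion}

In this proof the Gaussian shape of the output comes from the last weight matrix. The hidden layers only fix two numbers, the length of a signal and the overlap between two signals, and IGB is present exactly when the overlap is nonzero. The distribution of the data enters only in the base case of Step~(A). The theorem therefore holds for any data whose normalized squared norm and overlap converge, with bounded moments, to two distinct constants.

\section*{Impact statement}

This work simplifies the theory of a known source of bias in classifiers. It introduces no new models or data.

\begin{thebibliography}{12}

\bibitem[Bassi et~al.(2025)]{bassi}
A.~Bassi, M.~Baity-Jesi, A.~Lucchi, C.~Albert and E.~Francazi. When bias meets trainability: connecting theories of initialization. arXiv:2505.12096, 2025.

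\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Diaconis and Freedman(1984)]{df}
P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12:793--815, 1984.

\bibitem[D\"umbgen and Zerial(2011)]{dz}
L.~D\"umbgen and P.~Zerial. On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417, 2011.

\bibitem[Francazi et~al.(2024)]{flb}
E.~Francazi, A.~Lucchi and M.~Baity-Jesi. Initial guessing bias: how untrained networks favor some classes. \emph{ICML}, 2024. arXiv:2306.00809.

\bibitem[Hanin(2021)]{hanin}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.

\bibitem[Hoeffding(1952)]{hoeffding}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23:169--192, 1952.

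\bibitem[Long and Sedghi(2019)]{long}
P.~M. Long and H.~Sedghi. On the effect of the activation function on the distribution of hidden nodes in a deep network. arXiv:1901.02104, 2019.

\bibitem[Luther and Seung(2019)]{luther}
K.~Luther and H.~S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

\bibitem[Poole et~al.(2016)]{poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.

\bibitem[Talagrand(2010)]{talagrand}
M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2010.

\bibitem[Wee and Tatikonda(2023)]{wee}
T.~L.~H. Wee and S.~Tatikonda. Random projections beyond zero overlap. arXiv:2312.01248, 2023.

\end{thebibliography}

\appendix

\section{Notation and standard facts}

Let $\xi'$ be a copy of $\xi$, independent of $\xi$ and $\W$. A prime on a network variable means that it is computed from $\xi'$ with the same weights. We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. We use three textbook facts, the last one only in App.~\ref{app:amp}.
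\begin{itemize}
\item \emph{Scheff\'e's lemma.} If probability densities converge pointwise to a probability density, the laws converge in total variation.
\item \emph{P\'olya's theorem.} If distribution functions on $\R^r$ converge at all rational points to a continuous distribution function, they converge uniformly. By passing to almost surely convergent subsequences, the same holds for random distribution functions and convergence in probability.
\item \emph{The Gaussian Poincar\'e inequality} \citep[Ch.~3]{blm}. For Lipschitz $h:\R^k\to\R$, we have $\Var h(b)\le\E|\nabla h(b)|^2$.
\end{itemize}

\section{Limit distributions}

Let $q\ge0$ and $v>0$. A sequence of pairs $(X,X')$ of random vectors in $\R^n$, where $n$ may vary, has \emph{type $(q,v)$} if
\[
|X|^2\to q+v,\qquad |X'|^2\to q+v,\qquad X\cdot X'\to q\qquad\text{in probability},
\]
and each moment of $|X|$ and $|X'|$ stays bounded.

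\begin{lemma}\label{lem}
Let $(X,X')$ have type $(q,v)$. Fix $r$, and let $A$ be an $r\times n$ matrix of independent $\N(0,1)$ entries, independent of $(X,X')$. For every admissible $F:\R^r\times\R^r\to\R$,
\[
\E F(AX,AX')\longrightarrow\E F\big(\sqrt q\,a+\sqrt v\,b,\ \sqrt q\,a+\sqrt v\,b'\big).
\]
For bounded $F$ the moment bounds are not needed.
\end{lemma}

\begin{proof}
Given $(X,X')$, the $r$ pairs $((AX)_i,(AX')_i)$ are independent centered Gaussian vectors whose covariance is the Gram matrix of $X,X'$. This matrix converges in probability to the positive definite matrix $\left(\begin{smallmatrix}q+v&q\\q&q+v\end{smallmatrix}\right)$, at which the Gaussian density is continuous in the covariance. For bounded $F$, Scheff\'e's lemma thus shows that $\E[F(AX,AX')\mid X,X']$ converges in probability to the stated limit, and we take expectations. For admissible $F$ there are $C,p$ with $\E F(AX,AX')^2\le C\,\E(1+|X|+|X'|)^p$, which is bounded. Truncating $F$ at height $T$ therefore changes both sides by $O(1/T)$, uniformly along the sequence. Let $T\to\infty$.
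\end{proof}

\section{Derivation of the output distribution}

\subsection{Proof of Theorem~\ref{thm:informal}}\label{app:proof}

\begin{theorem}\label{thm:main}
In the setting of Sec.~\ref{sec:prelim}, let $L\ge0$ and let $(q,v)=(q_L,v_L)$ be given by \eqref{eq:rec}. As $\min(n_0,\dots,n_L)\to\infty$:
\begin{enumerate}
\item[(i)] $\mu$ converges in distribution to $\N(0,qI_{N_C})$, and $\Var_\W(\mu_c)\to q$;
\item[(ii)] $\av{f(O-\mu)}\to\E f(\sqrt v\,b)$ in $L^2$, for every admissible $f:\R^{N_C}\to\R$;
\item[(iii)] $\Var_\chi(O_c)\to v$ in $L^2$, and
\[
\sup_{o\in\R}\left|\Prob(O_c<o\mid\W)-\Phi\!\left(\frac{o-\mu_c}{\sqrt{\Var_\chi(O_c)}}\right)\right|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $X_l=\sigma_wU^{(l)}/\sqrt{n_l}$. Then $Z^{(l+1)}=A_lX_l$, where $A_l$ is a standard Gaussian matrix independent of $(X_l,X_l')$.

\medskip\noindent\textbf{(A) Two nodes.}
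We show by induction that $(X_l,X_l')$ has type $(q_l,v_l)$. For $l=0$, the variables $|\xi|^2/d$ and $\xi\cdot\xi'/d$ have means $1+|K|^2/d$ and $|K|^2/d$, and variances at most $(2d+4|K|^2)/d^2\to0$. The moment bounds follow from $|\xi|^2\le2|K|^2+2|\xi-K|^2$ and Minkowski's inequality.

Assume the claim for some $l<L$, and write $n=n_{l+1}$. Let $F(z,z')$ be one of
\[
\sigma_w^2\phi(z)^2-q_{l+1}-v_{l+1},\qquad
\sigma_w^2\phi(z')^2-q_{l+1}-v_{l+1},\qquad
\sigma_w^2\phi(z)\phi(z')-q_{l+1},
\]
so that $\E F(z_l,z_l')=0$ by \eqref{eq:rec}. Put $F_j=F(Z_j^{(l+1)},Z_j^{\prime(l+1)})$. We must show that $S=\frac1n\sum_jF_j$ tends to zero in probability and has bounded moments. Lemma~\ref{lem}, applied to the first $2k$ rows of $A_l$, shows that each $\E|F_1|^p$ is bounded and that $\E F_1F_2\to(\E F(z_l,z_l'))^2=0$. The $F_j$ are exchangeable, so $\E|S|^p\le\E|F_1|^p$ for $p\ge1$, and
\[
\E S^2=\tfrac1n\,\E F_1^2+\big(1-\tfrac1n\big)\,\E F_1F_2\to0 .
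\]

\medskip\noindent\textbf{(B) Centering.}
Write $X=X_L$, $A=A_L$ and $m=\av X$. Since $X$ and $X'$ are independent and identically distributed given $\W$,
\[
m\cdot X=\E[X\cdot X'\mid\W,\xi],\qquad
m\cdot X'=\E[X\cdot X'\mid\W,\xi'],\qquad
|m|^2=\E[X\cdot X'\mid\W].
\]
By (A), $X\cdot X'\to q$ in $L^1$, so these three conditional expectations also tend to $q$ in $L^1$. Put $Y=X-m$ and $Y'=X'-m$. Expanding the products gives $|Y|^2,|Y'|^2\to v$ and $Y\cdot Y'\to0$, and Jensen's inequality bounds the moments of $|m|$. Hence $(Y,Y')$ has type $(0,v)$.

The vectors $m,Y,Y'$ do not involve the output weights, so they are jointly independent of $A$. In particular $\mu=Am$ has law $\N(0,|m|^2I)$ given $m$. As $|m|^2\to q$ in $L^1$, this proves (i).

\medskip\noindent\textbf{(C) Two inputs.}
We have $O-\mu=AY$. Subtract a constant from $f$ so that $\E f(\sqrt v\,b)=0$. By conditional independence of the two inputs, and Lemma~\ref{lem} for the pair $(Y,Y')$,
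\[
\E\big[\av{f(O-\mu)}^2\big]=\E\big[f(AY)f(AY')\big]\longrightarrow\E\big[f(\sqrt v\,b)f(\sqrt v\,b')\big]=0 .
\]
This proves (ii). The choice $f(y)=y_c^2$ gives $\Var_\chi(O_c)\to v$. The choice $f(y)=\mathbf 1\{y_c<t\}$ and P\'olya's theorem give
\[
\sup_t\big|\Prob(O_c-\mu_c<t\mid\W)-\Phi(t/\sqrt v)\big|\to0\quad\text{in probability}.
\]
Since $v>0$, we may replace $v$ by $\Var_\chi(O_c)$ here. Substituting $t=o-\mu_c$ gives (iii).
\end{proof}

\paragraph{Remark 1.}
\citet{flb} write their limits with density symbols, as they also do for Lindeberg's theorem (their Theorem~C.1). The convergence that their argument concerns is convergence in distribution; with a step activation, $O_c$ has no density over the data. Part (ii) gives more, namely convergence of the probability of each Borel set and of each joint moment.

\subsection{Single hidden layer with heavy tails}

For $L=1$, Theorem~D.1 of \citet{flb} assumes that the density of a hidden unit is $O(x^{-4})$, and its proof sends $d$ to infinity before the width. This tail condition allows some activations that grow faster than any polynomial. It implies a finite moment of order $5/2$, so the following variant covers them.

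\begin{proposition}\label{prop}
Let $L=1$ and $K=0$. Let $\phi$ be Borel, and suppose that $U=\phi(\sigma_wb)$ is non-constant with $\E|U|^{2+\delta}<\infty$ for some $\delta>0$. Put $q=\sigma_w^2(\E U)^2$ and $v=\sigma_w^2\Var U$. As $d\to\infty$ with $n_1$ fixed, $\mu$ converges in distribution to $\N(0,qI)$. If afterwards $n_1\to\infty$, then $\Var_\chi(O_c)\to v$ and $\av{f(O-\mu)}\to\E f(\sqrt v\,b)$ in probability, for every bounded Lipschitz $f$.
\end{proposition}

\begin{proof}
Fix $n=n_1$ and the output weights. Given $\W$, the vector $Z^{(1)}$ is $\N(0,\Sigma)$ with $\Sigma=W^{(1)}W^{(1)\top}$, and $\Sigma\to\sigma_w^2I$ in probability as $d\to\infty$. As $\Sigma\to\sigma_w^2I$, the density of $\N(0,\Sigma)$ relative to $\N(0,\sigma_w^2I)$ tends to $1$ in every $L^p$ with $p<\infty$, by dominated convergence. By H\"older's inequality, the law, mean and variance of $O$ over the data converge to those obtained when the $U_j^{(1)}$ are independent copies of $U$. It suffices to treat that case.

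There $|m|^2=q$, so $\mu\sim\N(0,qI)$. The law of large numbers gives $\Var_\chi(O_c)=\frac vn\sum_jA_{cj}^2\to v$, and also $|Y|^2,|Y'|^2\to v$ and $Y\cdot Y'\to0$. Step~(C) now applies to bounded $f$.
\end{proof}

\paragraph{Remark 2.}
For such activations an unrestricted joint limit is impossible. The function $\phi(z)=\exp(z^2/(6\sigma_w^2))$ satisfies the tail condition. If $n_1$ grows fast enough relative to $d$, then with high probability some row of $W^{(1)}$ has squared norm above $3\sigma_w^2$. That hidden unit has infinite data mean. The output weights for which $\mu_c$ exists then form a proper subspace, which has probability zero.

\section{Conditions for the emergence of IGB}\label{app:emergence}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $y=O-\mu$, and let $H(t)=\Prob(y_j-y_c<t_j\text{ for all }j\ne c\mid\W)$. By Theorem~\ref{thm:main}(ii) and P\'olya's theorem, $H$ converges uniformly, in probability, to the continuous distribution function of $(\sqrt{v_L}(b_j-b_c))_{j\ne c}$. Evaluating at $t_j=\mu_c-\mu_j$ gives $G_c-g_c(\mu/\sqrt{v_L})\to0$ in probability. Since $g_c$ is continuous, Theorem~\ref{thm:main}(i) gives the limit law.

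If $q_L=0$, the limit is $g_c(0)=1/N_C$. If $q_L>0$, the limit has no atoms, because $g_c$ is strictly increasing in $x_c$. IGB is then present.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
The window $Z_j^{(1)}$ is the output of a network with no hidden layer, and its center is zero because $K=0$. Theorem~\ref{thm:main}(ii) with $f=\phi$ gives $\av{U_j^{(1)}}\to\E\phi(\sigma_wb)$. Since $q_0=0$, \eqref{eq:rec} gives $q_1=\sigma_w^2(\E\phi(\sigma_wb))^2$. Apply Corollary~\ref{cor}.
\end{proof}

The proof of Corollary~\ref{cor} needs only weak convergence of the law of $O-\mu$. The criterion $q=0$ therefore also holds in the setting of Proposition~\ref{prop}.

\section{Amplification of the IGB level}\label{app:amp}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $M_k=\max(b_1,\dots,b_k)$ and $\lambda_k=\E[M_k^2\mid M_k>0]$. The vector $z_l$ has the law of $\sqrt{q_l+v_l}\,b$. The function $\phi$ is positively homogeneous, and $|\nabla\phi|=\mathbf 1\{\phi>0\}$ almost everywhere. So \eqref{eq:rec}, \eqref{eq:pos} and the Poincar\'e inequality, applied given $a$, yield
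\[
q_{l+1}+v_{l+1}=\sigma_w^2(q_l+v_l)\,\E(M_k)_+^2,\qquad
v_{l+1}\le\sigma_w^2v_l\,\Prob(M_k>0).
\]
Dividing gives $1+\gamma_{l+1}\ge\lambda_k(1+\gamma_l)$, and hence
\begin{equation}\label{eq:amp}
1+\gamma_L\ge(1+\kappa^2)\,\lambda_k^L .
\end{equation}
We have $\lambda_1=1$. For $k\ge2$, the density of $M_k$ given $M_k>0$ is the half-normal density reweighted by the strictly increasing function $\Phi^{k-1}$, so $\lambda_k>1$. Moreover $\lambda_k\ge\E(M_k)_+^2\to\infty$ by monotone convergence. Thus \eqref{eq:amp} proves I and II, and it proves III for $k\ge2$.

For III with $k=1$ we follow the fixed-point argument of \citet{luther}. Let $\rho_l=q_l/(q_l+v_l)\in[0,1)$, and let $x,x'$ be jointly Gaussian and standard, with correlation $\rho_l$. Then $\E x_+^2=\frac12$ and $\E[x_+x']=\rho_l/2$. Since $x'_+=x'+x'_-$, \eqref{eq:rec} gives
\[
\rho_{l+1}=2\,\E[x_+x'_+]=\rho_l+2\,\E[x_+x'_-].
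\]
The last term is a continuous function of the correlation, positive on $[0,1)$. Hence $\rho_l$ increases to $1$, and $\gamma_l=\rho_l/(1-\rho_l)\to\infty$.
\end{proof}

\paragraph{Remark 3.}
The offset acts through $|K|/\sqrt d$, which is the size of the shift when all coordinates are shifted equally. For $L=k=1$, statement I also holds at any fixed $d$ and $n_1$ as $|K|\to\infty$, by the two bounds used by \citet{flb}. Indeed, if $w$ is a row of $W^{(1)}$, Jensen's inequality gives $\Var_\W(\mu_c)\ge\sigma_w^2\,\E(w\cdot K)_+^2=\sigma_w^4|K|^2/(2d)$. On the other hand $\E\Var_\chi(O_c)\le\sigma_w^2\,\E|w|^2=\sigma_w^4$, because ReLU is $1$-Lipschitz.

\paragraph{Remark 4.}
The formal depth theorem of \citet[Theorem~G.3]{flb} assumes $\lim_lv_l>0$. This fails at the usual gain $\sigma_w^2=2$ with $k=1$, where $q_l+v_l$ is constant and so $v_l\to0$. The proof above covers every $\sigma_w>0$.

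\section{Limitations}

As in the original theorem, the weights are Gaussian and the depth is fixed while the widths diverge. Unlike the projection theorem of \citet{wee}, our argument gives no rate of convergence. It does not address the convolutional and attention architectures, or the training dynamics, that \citet{flb} study experimentally.

\end{document}
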